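# The price of unknown dependence in testing for regulation of many bounded outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictor can be tested against many outcomes more powerfully when their dependence is known. We study how much of this gain survives when the dependence is unspecified. We consider a binary predictor, $n$ subjects at each level, and $M$ outcomes scored in $[0,1]$. The benchmark is the maximum test with critical value $c$ computed from the true joint law. We ask how large a standardized effect must be before a procedure with uniform familywise error control can reliably identify the outcome that carries it.

Suppose that $c\to\infty$, $c=o(\sqrt n)$ and $c^2\le\log M$. We prove that the minimax answer is $(1+o(1))c$ if and only if $\log M=o(c\sqrt n)$, and $(4+o(1))c$ if and only if $\log M/(c\sqrt n)\to\infty$. In the latter regime it falls to $(2+o(1))c$ when the null outcomes are assumed jointly, rather than marginally, independent of the predictor. The lower bounds hold for all procedures, already for binary outcomes with prevalences near $1/2$. The upper bounds are attained by sign-flipping stepdown tests that are valid in finite samples.

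## 1 Introduction

Studies of shared disease etiology record many related phenotypes on each subject and ask which of them a given marker regulates. A model for each phenotype is often available, while a credible model for their joint distribution is not. Yet the joint distribution determines how severe the multiplicity correction needs to be.

Agniel, Liao and Cai [1] address this setting with Sparse Multiple Regulation Testing (SMRT), which combines marginal transformation models with a stepdown test. They describe an ideal reference distribution as one that reproduces both the null behavior of the statistics and the correlation across outcomes. Their permutation scheme gives up the correlation in order to avoid assumptions about the other hypotheses, and their theory keeps $M$ fixed. We ask how closely any procedure can approach their ideal when only the marginal models are assumed, and for how many outcomes.

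Several partial answers are available. The Westfall–Young test [2, 3] is valid when the null outcomes are jointly independent of the predictor, and it is asymptotically optimal under block independence and sparsity [4]. It continues to be refined for discrete outcomes [5]. It can fail under marginal null hypotheses [6], although asymptotic corrections exist for fixed $M$ [7]. For bounded outcomes with variances bounded below, bootstrap calibration is consistent when $\log^5(Mn)=o(n)$ [8]. Deng [9] showed that slightly inflating the bootstrap quantile can, under further conditions, allow $\log M=o(n)$.

For unrestricted $M$, symmetrization gives data-dependent critical values [10, 11, 12]. The classical argument loses a factor of two in passing to random signs and another in passing back. Kashlak [13] replaces the first factor by an additive measure of asymmetry. These upper bounds leave open whether a different method could avoid the loss. Impossibility results of a related spirit are known for estimating the generalization error of learning algorithms [14].

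For two equal groups and bounded outcomes, we show that the full factor of four is unavoidable when there are enough outcomes, whatever the procedure. We also find the exact order of $\log M$ at which a loss first appears. The upper bounds rest on a symmetrization inequality whose constant can be any number between one and two. The lower bounds rest on two families of outcomes that display the same patterns in the sample but have different sampling errors.

Section 2 states the main result. Section 3 gives the testing procedures, and section 4 gives the lower bound and its consequences. Section 5 discusses limitations. Proofs are in the appendices.

## 2 Overview

### 2.1 Model and hypotheses

For $x\in\{0,1\}$, let $\mathbf y_{x1},\dots,\mathbf y_{xn}\in[0,1]^M$ have law $P_x$, with all $2n$ vectors independent. Write $P=(P_0,P_1)$. The hypothesis $H^{(m)}$ states that the $m$th marginals of $P_0$ and $P_1$ agree.

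Outcomes of mixed type can be brought to this form by fixed bounded scores. For binary outcomes with probabilities in $(0,1)$, every $P$ satisfies the marginal model of [1],
$$P(y^{(m)}\le y\mid x)=g\{x\beta^{(m)}+h^{(m)}(y)\},$$
with logistic $g$, and $H^{(m)}$ states that $\beta^{(m)}=0$.

Let $\mathcal N$ be the set of true hypotheses. We consider two classes of laws:

- $\mathcal P$ contains all laws, so the dependence is unspecified, as in [1].
- $\mathcal P^\circ$ contains those for which $(y^{(m)})_{m\in\mathcal N}$ has the same joint law in both groups.

A procedure is a possibly randomized rule that selects a set $\mathscr R$ of hypotheses to reject. Its familywise error rate is $\mathrm{FWER}_P=P(\mathscr R\cap\mathcal N\ne\emptyset)$.

Let $\|\cdot\|$ be the maximum norm, and put
$$\mathbf D_i=\mathbf y_{1i}-\mathbf y_{0i},\qquad \mathbf t=n^{-1/2}\sum_{i=1}^n\mathbf D_i,\qquad \boldsymbol\mu=E\mathbf t,\qquad Z=\|\mathbf t-\boldsymbol\mu\|.$$
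Fix $\alpha\in(0,1/2]$ and let $c(P)$ be the $(1-\alpha)$ quantile of $Z$. The *ideal test* rejects $H^{(m)}$ when $|t^{(m)}|>c(P)$. It controls the FWER at level $\alpha$. Since $\operatorname{var}(t^{(m)})\le1/2$, it has high power for $H^{(m)}$ once $|\mu^{(m)}|$ exceeds $c(P)$ by a large constant.

### 2.2 The price of unknown dependence

Fix a target power $\pi\in(\alpha,1)$. Given $n$, $M$, $c$ and a class $\mathcal Q$, the *price* is the infimum of the numbers $a\ge0$ for which some procedure satisfies both of the following:

1. $\mathrm{FWER}_P\le\alpha$ for every $P\in\mathcal Q$.
2. $P(m\in\mathscr R)\ge\pi$ whenever $P\in\mathcal Q$, $c(P)\le c$ and $|\mu^{(m)}|\ge ac$.

Write $\kappa_n$ for the price over $\mathcal P$ and $\kappa_n^\circ$ for the price over $\mathcal P^\circ$. Then $\kappa_n^\circ\le\kappa_n$.

We let $M$ and $c$ depend on $n$, with
$$c\to\infty,\qquad c=o(\sqrt n),\qquad c^2\le\log M,\qquad \frac{\log M}{c\sqrt n}\to\lambda\in[0,\infty].\tag{1}$$
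The third condition is natural because Hoeffding's inequality gives $c(P)^2\le\log(2M/\alpha)$ for every $P$. The fourth always holds along subsequences.

**Theorem 1.** *Assume (1).*

*(a) $\kappa_n\to1$ if and only if $\lambda=0$. The same holds for $\kappa_n^\circ$.*

*(b) $\kappa_n\to4$ if and only if $\lambda=\infty$. In that case $\kappa_n^\circ\to2$.*

*(c) More precisely, all limit points $\kappa^\circ$ of $\kappa_n^\circ$ and $\kappa$ of $\kappa_n$ satisfy*
$$\max\Big\{1+\frac{\min(\lambda,1)}{180},\ 2\big(1-256e^{-\lambda/32}\big)\Big\}\le\kappa^\circ\le\min\{1+6\sqrt\lambda,\ 2\},$$
$$\max\Big\{1+\frac{\min(\lambda,1)}{180},\ 4\big(1-256e^{-\lambda/32}\big)\Big\}\le\kappa\le\min\{1+11\sqrt\lambda,\ 4-e^{-4\lambda}\}.$$

When $c$ is of the Bonferroni order $\sqrt{\log M}$, the condition $\lambda=0$ reads $\log M=o(n)$. When strong dependence makes $c$ grow slowly, the boundary moves down to $\log M$ slightly above $\sqrt n$. Thus the ideal test is hardest to imitate where it gains the most.

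## 3 Testing

### 3.1 A symmetrization inequality

Let $\sigma_1,\dots,\sigma_n$ be independent uniform signs, independent of everything else.

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be independent centered random vectors in $\mathbb R^M$ with $\|\xi_i\|\le b$. For $0<\delta<1$,*
$$E\Big\|\sum_i\xi_i\Big\|\le(1+\delta)E\Big\|\sum_i\sigma_i\xi_i\Big\|+\frac{2b(1-\delta)}{\operatorname{artanh}\delta}\log(2M).\tag{2}$$
*For every $\delta>0$,*
$$E\Big\|\sum_i\sigma_i\xi_i\Big\|\le\min\Big\{2E\Big\|\sum_i\xi_i\Big\|,\ (1+\delta)E\Big\|\sum_i\xi_i\Big\|+\frac{4b}{\delta}\log(2M)\Big\}.\tag{3}$$

Letting $\delta\to1$ in (2) recovers the classical inequality with constant two. The proof is in appendix A.

### 3.2 Choosing a reference distribution

Multiplying $\mathbf D_i$ by $-1$ exchanges two whole outcome vectors, so sign flipping keeps the outcomes of a subject together. For nonempty $\Omega\subset\{1,\dots,M\}$, the mean of the resulting reference distribution is
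$$\widehat W^\Omega=E_\sigma\max_{m\in\Omega}\Big|n^{-1/2}\sum_i\sigma_iD_i^{(m)}\Big|.$$
We omit $\Omega$ when it contains all outcomes. Put $\ell=n^{-1/2}\log(2M)$, $u=\sqrt{2\log(2/\alpha)}$ and
$$G(w)=\inf_{0<\delta<1}\Big\{(1+\delta)w+\frac{2\ell(1-\delta)}{\operatorname{artanh}\delta}\Big\}.$$

A stepdown test with critical values $\hat c^\Omega$ starts from $\Omega=\{1,\dots,M\}$. It rejects every $m\in\Omega$ with $|t^{(m)}|>\hat c^\Omega$, removes these from $\Omega$, and repeats until nothing more is rejected.

**Theorem 2.** *The following hold for all $n$ and $M$.*

*(a) The stepdown test with $\hat c^\Omega=G(\widehat W^\Omega)+3u$ has FWER at most $\alpha$ on $\mathcal P$.*

*(b) The stepdown test with $\hat c^\Omega=\widehat W^\Omega+u$ has FWER at most $\alpha$ on $\mathcal P^\circ$.*

*(c) For every $P$, with $z=c(P)+2$, and every $v>0$,*
$$P\Big(\widehat W>z+\min\{z,\,6\sqrt{z\ell}\}+1+v\Big)\le e^{-v^2/2}.$$

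Neither test uses $c$. The paired Westfall–Young test takes the $(1-\alpha)$ quantile of the reference distribution as its critical value. That quantile is at most $\widehat W^\Omega+u$, so this test also attains the upper bounds for $\kappa_n^\circ$. It is therefore asymptotically minimax over $\mathcal P^\circ$ both when $\lambda=0$ and when $\lambda=\infty$.

## 4 Limits on all procedures

### 4.1 The lower bound

Write $\mathcal Q_1=\mathcal P$ and $\mathcal Q_2=\mathcal P^\circ$.

**Theorem 3.** *Assume (1) with $\lambda>0$. Fix $\nu\in\{1,2\}$ and an integer $q\ge256$, and put $\varepsilon=1/q$. Fix $\tau$ and $\kappa'$ with*
$$0<\tau<\min\Big\{\frac1{\nu(1/4+31\varepsilon)},\ \frac{\lambda}{8\log q}\Big\},\qquad \kappa'<1+\tau\Big\{1-\frac\nu4-(31\nu+2)\varepsilon\Big\}.$$
*For every sequence of procedures and all large $n$, there are laws $P\in\mathcal P^\circ$ and $P'\in\mathcal Q_\nu$ and an outcome $m$ such that*
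$$c(P)\le c,\qquad \mu^{(m)}(P)\ge\kappa'c,\qquad P(m\in\mathscr R)\le\mathrm{FWER}_{P'}+o(1).$$
*Under both laws all outcomes are binary, with success probabilities $1/2+o(1)$ uniformly over outcomes and groups.*

When $\lambda=\infty$, any $\kappa'<4/\nu$ is allowed for suitable $q$ and $\tau$. A procedure valid on $\mathcal P$ then has power at most $\alpha+o(1)$ against an effect of almost four times the ideal critical value. Regularized statistics, such as those of SMRT, are covered by the theorem.

The loss is not caused by unequal scaling. All outcomes in the example have asymptotically the same variance, and $\sqrt n|\beta^{(m)}|=(4+o(1))|\mu^{(m)}|$ uniformly in $m$.

### 4.2 Where the factor of four comes from

We describe the example informally here and prove the theorem in appendix C. About $d$ subjects in group 1 are marked. A large family of null outcomes, each rare among marked subjects, can display every binary pattern on them. In particular, the sum of a null outcome can exceed its mean by nearly $d$.

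A second family, made of non-null outcomes, displays the same patterns. Each member is obtained from one of a few base outcomes by changing at most about $d/4$ zeros to ones and at most about $d/4$ ones to zeros. This suffices because a pattern of density $\rho$ can be reached from a suitable base of that density with about $\rho(1-\rho)d$ changes in each direction. Changes in opposite directions cannot reinforce each other in a sum. Every member of this family therefore has sampling error at most about $d/4$.

If members of the second family are repeated a random number of times, the data do not reveal whether the first family is present. An effect of size $d$ then cannot safely be declared, although the ideal critical value on the scale of sums is about $d/4$.

### 4.3 Consequences

**Corollary 4.** *Assume (1) with $\lambda=\infty$.*

*(a) For fixed $0<a<2$, the test that uses $a$ times the paired Westfall–Young critical value has $\sup_{P\in\mathcal P}\mathrm{FWER}_P\to1$.*

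*(b) Let $\hat c$ be any statistic with $P(Z\le\hat c)\ge1-\alpha$ for all $P\in\mathcal P$. For every $\kappa'<4$ there are laws with $c(P)\le c$ and $P(\hat c\ge\kappa'c)\ge1-\alpha-o(1)$. The statistic $2\widehat W+3u+2$ has the required coverage and is at most $(4+o_P(1))c$ uniformly over $c(P)\le c$.*

Thus, in this regime, the classical Rademacher bound has the best possible worst-case constant among all data-dependent bounds on the maximal sampling error.

Restricting attention to predictors that regulate at least $k$ outcomes, as in [1], does not remove the loss. In the law $P$ of Theorem 3, more than $\exp(\tau c\sqrt n)$ outcomes share the effect $\mu^{(m)}$. Nor does polynomial sparsity remove it: when $\lambda=\infty$, only $M^{o(1)}$ hypotheses are false under $P$.

## 5 Discussion

For bounded outcomes in two equal groups, and under (1), the ideal reference distribution can be matched to first order exactly when $\log M=o(c\sqrt n)$. Far beyond that boundary, unknown dependence costs a factor of two in detectable effect size. Assuming only marginal null hypotheses costs a second factor of two.

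The exact price for $0<\lambda<\infty$ remains open. As $\lambda\to0$, our bounds on the excess over one are of orders $\lambda$ and $\sqrt\lambda$. The additive constants in Theorem 2 are negligible under (1), but they make the tests conservative when there are few outcomes.

The lower bound concerns identifying each sufficiently strong association. It does not bound the probability of making some rejection. It also uses dependence among non-null outcomes that changes with the predictor, which marginal models permit. A common copula for all outcomes might lower the price. We have not treated unequal groups or adjustment for further predictors.

## Appendix A. Proof of the symmetrization inequality

We replace summands one at a time inside a smooth maximum, following Lindeberg's method as used by Chatterjee [15] and in [8]. We bound the third derivative by the second, a device familiar from Bach [16].

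For $\eta>0$ let
$$F(v)=\eta^{-1}\log\sum_{m=1}^M\big(e^{\eta v_m}+e^{-\eta v_m}\big),\qquad\text{so that}\qquad \|v\|\le F(v)\le\|v\|+\frac{\log(2M)}\eta.\tag{4}$$
Fix $v$ and $z$ with $\|z\|\le b$. Put
$$\phi(s)=F(v+sz)-F(v)-s\langle\nabla F(v),z\rangle,\qquad f=\phi''.$$
Consider the random variable that takes the values $\pm z_m$ with probabilities proportional to $e^{\pm\eta(v_m+sz_m)}$. Then $f(s)$ is $\eta$ times its variance, and $f'(s)$ is $\eta^2$ times its third central moment. Hence $|f'|\le\gamma f$ with $\gamma=2b\eta$. For $w,s\ge0$ it follows that
$$e^{-2\gamma w}f(w)\le f(-w)\le e^{2\gamma w}f(w),\qquad \phi(\pm s)=\int_0^s(s-w)f(\pm w)\,dw.\tag{5}$$

*Proof of (2).* Put $a=1+\delta$ and $s=1-\delta$. Choose $\gamma=\operatorname{artanh}(\delta)/s$, so that $e^{2\gamma s}=a/s$. For $w\ge0$ we have $2(1-w)_+-(a-w)_+\le(s-w)_+$. By (5),
$$2\phi(1)-\phi(a)\le\int_0^s(s-w)f(w)\,dw\le\frac as\int_0^s(s-w)f(-w)\,dw\le\phi(-a).$$
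The last step uses $(a/s)(s-w)\le a-w$. Thus $\phi(1)\le\{\phi(a)+\phi(-a)\}/2$.

Set $z=\xi_i$ and take expectations. The linear terms vanish, so
$$EF(v+\xi_i)\le EF(v+a\sigma_i\xi_i)\qquad\text{for every }v.$$
Applying this successively, conditionally on the other summands, gives $EF(\sum\xi_i)\le EF(a\sum\sigma_i\xi_i)$. Now (4), with $1/\eta=2b/\gamma$, gives (2).

*Proof of (3).* Given the signs, split the sum into its terms with $\sigma_i=1$ and those with $\sigma_i=-1$. By Jensen's inequality each part has expected norm at most $E\|\sum\xi_i\|$. This proves the first bound, which implies the second when $\delta\ge1$.

For $\delta<1$, choose $e^{2\gamma}=1+2\delta$. By (5), $\phi(-1)\le e^{2\gamma}\phi(1)$. Since $\phi$ is convex and $\phi(0)=0$,
$$\tfrac12\{\phi(1)+\phi(-1)\}\le(1+\delta)\phi(1)\le\phi(1+\delta).$$
The same replacement argument gives $EF(\sum\sigma_i\xi_i)\le EF((1+\delta)\sum\xi_i)$. Finally, $1/\eta=4b/\log(1+2\delta)\le4b/\delta$. ∎

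## Appendix B. Justification of the stepdown procedures

We use the bounded differences inequality [17]. If a function $f$ of independent variables changes by at most $b_i$ when the $i$th is changed, then each of $P(f-Ef\ge v)$ and $P(f-Ef\le-v)$ is at most $\exp(-2v^2/\sum b_i^2)$.

For (a) and (b), assume $\mathcal N\neq\emptyset$ and put $Z_{\mathcal N}=\max_{m\in\mathcal N}|t^{(m)}|$. Changing one $\mathbf D_i$ changes each of $Z$, $Z_{\mathcal N}$ and $\widehat W^\Omega$ by at most $2/\sqrt n$. Each of their tails is therefore bounded by $e^{-v^2/2}$.

The critical values increase with $\Omega$. As in [3], no true hypothesis is then rejected on the event $Z_{\mathcal N}\le\hat c^{\mathcal N}$, since by induction the current set always contains $\mathcal N$.

*Proof of Theorem 2(a).* The null coordinates of $\mathbf D_i$ are centered and bounded by one. Hence (2) gives $EZ_{\mathcal N}\le G(E\widehat W^{\mathcal N})$. With probability at least $1-\alpha$,
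$$Z_{\mathcal N}\le EZ_{\mathcal N}+u\qquad\text{and}\qquad E\widehat W^{\mathcal N}\le\widehat W^{\mathcal N}+u.$$
The function $G$ is nondecreasing and satisfies $G(w+u)\le G(w)+2u$. On this event, therefore, $Z_{\mathcal N}\le G(\widehat W^{\mathcal N})+3u$.

*Proof of (b).* Under $\mathcal P^\circ$ the null subvectors of the $\mathbf D_i$ are symmetric. Multiplying them by independent signs changes neither their joint law nor $\widehat W^{\mathcal N}$. Bounded differences in the signs, conditionally on the data, gives
$$P(Z_{\mathcal N}>\widehat W^{\mathcal N}+u)\le e^{-u^2/2}\le\alpha.$$
The same conditional bound, for any data and any $\Omega$, shows that the Westfall–Young quantile is at most $\widehat W^\Omega+u$.

*Proof of (c).* Since $P(Z\le c(P))\ge1/2$, the lower tail bound gives $EZ\le c(P)+\sqrt{2\log2}\le z$. Put $\xi_i=\mathbf D_i-E\mathbf D_i$. Because $\|E\mathbf D_i\|\le1$ and $E|\sum\sigma_i|\le\sqrt n$,
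$$\Big|E\widehat W-n^{-1/2}E\Big\|\sum_i\sigma_i\xi_i\Big\|\Big|\le1.\tag{6}$$
Apply (3) with $b=2$ and optimize over $\delta$. This gives
$$E\widehat W\le z+\min\{z,\sqrt{32z\ell}\}+1.$$
The upper tail bound for $\widehat W$ finishes the proof. ∎

## Appendix C. Proof of the lower bound

Put $h=1-\nu(1/4+31\varepsilon)\tau>0$. The hypothesis on $\kappa'$ reads $\kappa'<h+\tau(1-2\varepsilon)$. Choose $0<a<a'<h$ with
$$\kappa'<a+\tau(1-2\varepsilon).\tag{7}$$
Define
$$d=\lceil\tau c\sqrt n\rceil,\quad K=qd,\quad T=\lceil e^{11\varepsilon d}\rceil,\quad s=\lfloor(1/4+\varepsilon)d\rfloor,\quad R=\lceil e^{a'^2c^2}\rceil.$$
Choose irrational numbers $\vartheta=\vartheta_n$ with $\sqrt n\,\vartheta/c\to a$. By (1), $d\to\infty$, $d/n\to0$, $\vartheta\to0$ and $\log R=o(d)$.

### C.1 Two families of sets

Let $\mathbb U=\mathbb Z_K\times\{1,\dots,K\}^T$ carry the uniform probability $p$, with coordinates $(V,J_1,\dots,J_T)$. An *arc* is a set of cyclically consecutive elements of $\mathbb Z_K$, possibly empty or full. Define the following families of subsets of $\mathbb U$:
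$$\begin{aligned}
\mathcal S&=\big\{\{J_j\in C\}: j\le T,\ |C|\le s\big\},\\
\mathcal A&=\big\{(\{V\in I\}\cup S)\setminus S': I\text{ an arc},\ S,S'\in\mathcal S\big\},\\
\mathcal B&=\big\{\{J_j\in C\}: j\le T,\ |C|=2d\big\}.
\end{aligned}$$
Members of the auxiliary family $\mathcal S$ have probability at most $\varepsilon$. Members of $\mathcal B$ have probability $2\varepsilon$. Both $\mathbb U$ and $\emptyset$ belong to $\mathcal A$.

Independently for each subject, draw a point $\omega$ from $p$, and independently mark the subject with probability $d/n$. Call the points of the marked subjects in group $x$ *sample $x$*. Let $N_x$ be its size, and let $N_x(A)$ be the number of its points in $A$.

**Lemma 2.** *There is an event $\mathcal E$, determined by the two samples and with probability tending to one, on which the following hold.*

*(i) Every subset of sample $x$ is the intersection of that sample with each of two members of $\mathcal A$ that have different probabilities.*

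*(ii) $|N_x(A)-d\,p(A)|\le(1/4+31\varepsilon)d$ for all $A\in\mathcal A$ and $x\in\{0,1\}$.*

*(iii) Some $B\in\mathcal B$ contains all of sample 1 and none of sample 0.*

*Proof.* The Dvoretzky–Kiefer–Wolfowitz inequality [18] states that the empirical distribution function of $N$ independent, identically distributed points has uniform error above $v$ with probability at most $2e^{-2Nv^2}$. Together with Chebyshev's inequality, it shows that with probability tending to one,
$$|N_x-d|\le d^{2/3},\qquad \big|N_x(\{V\in I\})-N_x|I|/K\big|\le d^{2/3}\tag{8}$$
for both $x$ and all arcs $I$.

Next we use the usual random construction of perfect hash families [19]. Condition on sample sizes with $N_0+N_1\le3d$. Let $C_j$ be $N_0+N_1$ minus the number of distinct values of $J_j$ in the pooled sample. The $C_j$ are independent. When the points are revealed in order, each repeats an earlier value of $J_j$ with conditional probability at most $3\varepsilon$. Hence
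$$\Pr(C_j=0)\ge(1-3\varepsilon)^{3d}\ge e^{-10\varepsilon d},\qquad Ee^{C_j}\le\{1+3\varepsilon(e-1)\}^{3d}\le e^{16\varepsilon d}.$$
Outside an event of probability at most $\exp(-e^{\varepsilon d})+Te^{-12\varepsilon d}\to0$, we therefore have
$$\min_jC_j=0,\qquad \max_jC_j\le28\varepsilon d.\tag{9}$$
Let $\mathcal E$ be the event that (8) and (9) hold, and fix $j$ with $C_j=0$.

For (i), take a subset $U$ of sample $x$ and write $|U|=\rho N_x$. Averaging over the $K$ rotations shows that some arc $I$ of length $\lceil\rho K\rceil$ contains the $V$ coordinates of at least $\rho^2N_x$ points of $U$. At most $\rho(1-\rho)N_x\le N_x/4$ points of $U$ lie outside $\{V\in I\}$. By (8), at most $N_x/4+1+d^{2/3}$ points of the sample lie in $\{V\in I\}$ but not in $U$.

For large $d$, both counts are at most $s-1$. Define $S$ and $S'$ by the $J_j$ values of these two sets of points. Since $J_j$ is injective on the sample, $(\{V\in I\}\cup S)\setminus S'$ meets the sample exactly in $U$.

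To obtain a second set, take an unobserved value of $J_j$. Add it to the values defining $S$ if $I\ne\mathbb Z_K$, and to those defining $S'$ otherwise. This changes the probability but not the intersection with the sample.

For (ii), (9) shows that each member of $\mathcal S$ contains at most $s+28\varepsilon d\le(1/4+29\varepsilon)d$ sample points. For $A=(\{V\in I\}\cup S)\setminus S'$,
$$-N_x(S')\le N_x(A)-N_x(\{V\in I\})\le N_x(S),\qquad \big|p(A)-|I|/K\big|\le\varepsilon.$$
With (8), the deviation in (ii) is at most $(1/4+30\varepsilon)d+2d^{2/3}$, which suffices for large $d$.

For (iii), take the $J_j$ values of sample 1 and add unobserved values until there are $2d$ of them. ∎

### C.2 Construction of the laws

Give each subject further independent binary variables $\zeta_0,\zeta_1,\dots,\zeta_R$, which we call coins. Let $X$ collect the points, marks and coins of all subjects. Under the law $Q$ all coins are fair. Under $Q_r$, for $1\le r\le R$, the only change is that $\zeta_r$ has success probability $(1+\vartheta)/2$ in group 1 and $(1-\vartheta)/2$ in group 0.

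An outcome of *type* $(r,E_1,E_0)$, with $1\le r\le R$ and $E_1,E_0\subset\mathbb U$, is defined as follows. It equals $1\{\omega\in E_x\}$ for a marked subject in group $x$, and it equals $\zeta_r$ for an unmarked subject. A *filler* outcome equals $\zeta_0$ for every subject.

We use two collections $\mathfrak A$ and $\mathfrak B$ of pairs $(E_1,E_0)$, with a *target pair* in $\mathfrak A$.

- For $\nu=1$, fix $E_*\subset\mathbb U$ with $p(E_*)=2\varepsilon$. The target pair is $(\mathbb U,E_*)$, and
$$\mathfrak A=\{(A,E_*):A\in\mathcal A,\ p(A)\ne2\varepsilon\},\qquad \mathfrak B=\{(B,E_*):B\in\mathcal B\}.$$
- For $\nu=2$, the target pair is $(\mathbb U,\emptyset)$, and
$$\mathfrak A=\{(A_1,A_0)\in\mathcal A^2:p(A_1)\ne p(A_0)\},\qquad \mathfrak B=\{(B,B):B\in\mathcal B\}.$$

A type is an $\mathfrak A$-type or a $\mathfrak B$-type according to its pair. Put $L=\lceil e^d\rceil R|\mathfrak B|$. Let the vector $w$ assign to each $\mathfrak A$-type an independent multiplicity, uniform on $\{L+1,\dots,2L\}$. We define two random laws.

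**The law $P$.** List each $\mathfrak A$-type with its multiplicity. Add fillers to reach $M$ outcomes, and order the list uniformly at random. Draw $r^*$ uniformly from $\{1,\dots,R\}$ and generate subjects from $Q_{r^*}$.

**The law $P'$.** List each $\mathfrak A$-type with its multiplicity and each $\mathfrak B$-type once. Add fillers to reach $M$ outcomes, and order the list uniformly at random. Generate subjects from $Q$.

The multiplicities, the order and $r^*$ are drawn independently, before the subjects. Each realization is thus a law of the kind in section 2.1. All its outcomes are binary, with success probabilities $1/2+O(d/n+\vartheta)$.

The lists fit within $M$ outcomes. Indeed,
$$|\mathcal S|\le T(eq)^d,\qquad |\mathfrak A|\le K^4|\mathcal S|^4,\qquad |\mathfrak B|\le T(eq)^{2d}.$$
There are at most $3LR|\mathfrak A|$ outcomes other than fillers, and for large $n$,
$$\log(3LR|\mathfrak A|)\le d(6\log q+7+55\varepsilon)+o(d)\le8d\log q<\log M.\tag{10}$$
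This bound and $L\ge e^d$ also justify the two counts at the end of section 4.3.

### C.3 Effects and critical values

Under $P$, an outcome of type $(r,E_1,E_0)$ has
$$\frac{\mu}{\sqrt n}=\frac dn\{p(E_1)-p(E_0)\}+\Big(1-\frac dn\Big)\vartheta\,1\{r=r^*\}.$$
For an $\mathfrak A$-type, the first term is a nonzero rational and the second is zero or irrational. Only the fillers are therefore null, and $P\in\mathcal P^\circ$.

An outcome with $r=r^*$ and the target pair has $\mu\ge\{a+\tau(1-2\varepsilon)-o(1)\}c$. By (7), this exceeds $\kappa'c$ for large $n$.

Under $P'$, the null outcomes are exactly the $\mathfrak B$-types and the fillers. When $\nu=2$, they are the same functions of identically distributed variables in both groups. Thus $P'\in\mathcal Q_\nu$.

To bound $c(P)$, split each centered sum into the contributions of marked and unmarked subjects. By Lemma 2(ii), the marked subjects contribute at most $\nu(1/4+31\varepsilon)d+o_P(d)$ in absolute value, uniformly over outcomes. When $\nu=1$, group 0 involves only the single set $E_*$, which accounts for the $o_P(d)$ term.

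The contribution of the unmarked subjects depends only on $r$. It is a centered sum of $2n$ independent terms, each with range of length one. Its absolute value exceeds $v\sqrt n$ with probability at most $2e^{-v^2}$. The fillers contribute $O_P(1)$ to $Z$. A union bound over $r$ now gives
$$Z\le\sqrt{\log R}+\nu(1/4+31\varepsilon)\tau c+o_P(c)=\{a'+1-h+o_P(1)\}c,$$
uniformly over realizations of $P$. Since $a'<h$, we have $c(P)\le c$ for large $n$.

### C.4 The biased coin is undetectable

Let $\bar Q=R^{-1}\sum_rQ_r$. We show that its total variation distance from $Q$ tends to zero, by the standard truncated second moment argument [20].

The likelihood ratios $\Lambda_r=dQ_r/dQ$ are independent and identically distributed under $Q$, with mean one. Under $Q_1$, the variable $\log\Lambda_1$ is a sum of $2n$ independent terms, each equal to $\log(1\pm\vartheta)$ with probability $(1\pm\vartheta)/2$. Its mean is $(1+o(1))n\vartheta^2=(a^2+o(1))c^2$, and its variance is $O(c^2)$.

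Put $H=\exp\{(a^2+a'^2)c^2/2\}$. Then $Q_1(\Lambda_1>H)\to0$ and $H/R\to0$. Under $Q$, the variable $\Lambda_r1\{\Lambda_r\le H\}$ has mean $1-Q_1(\Lambda_1>H)$ and second moment at most $H$. Hence
$$E_Q\Big|R^{-1}\sum_r\Lambda_r-1\Big|\le2Q_1(\Lambda_1>H)+\sqrt{H/R}\to0.\tag{11}$$

### C.5 Comparing power and error

Fix a procedure, and regard the data as $M$ columns in $\{0,1\}^{2n}$. Let $\mathcal M$ be a multiset of $M$ columns and $v$ a column in it. Define $\psi(\mathcal M,v)$ as the probability that a specified copy of $v$ is rejected when the columns are presented in uniformly random order. By symmetry this does not depend on the copy.

Let $\mathcal M(X,w)$ be the multiset produced by the $\mathfrak A$-types with multiplicities $w$, completed with fillers. This is defined for any positive integer vector $w$ with sum at most $M$. Let $v_r(X)$ be the column of the type with coin $r$ and the target pair. Put
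$$\Psi(X,w)=\max_{r\le R}\psi\{\mathcal M(X,w),v_r(X)\}\in[0,1].$$

For each realization of $P$, let $m$ be the position of one copy of the type with coin $r^*$ and the target pair, the copy being specified before the list is ordered. Averaging over realizations and using (11),
$$\operatorname{ave}P(m\in\mathscr R)\le E_{\bar Q}\Psi(X,w)\le E_Q\Psi(X,w)+o(1).\tag{12}$$

Now consider $P'$ on the event $\mathcal E$. By Lemma 2(i), the column of every $\mathfrak B$-type equals the column of some $\mathfrak A$-type with the same coin. The two choices in that lemma ensure that the condition $p(E_1)\ne p(E_0)$ can be met. The observed multiset is therefore $\mathcal M(X,w+\Delta)$, where $\Delta$ is a nonnegative integer vector that depends only on $X$ and has sum $R|\mathfrak B|$.

By Lemma 2(iii), each $v_r(X)$ is also the column of a $\mathfrak B$-type, whose hypothesis is true. Given $X$ and $w$, the probability of a false rejection is thus at least $\Psi(X,w+\Delta)$.

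Given $X$, the total variation distance between $w+\Delta$ and $w$ is at most $R|\mathfrak B|/L\le e^{-d}$. It follows that
$$\operatorname{ave}\mathrm{FWER}_{P'}\ge E_Q\Psi(X,w)-Q(\mathcal E^c)-e^{-d}.\tag{13}$$
Choose a realization of $P$ with power at most its average, and a realization of $P'$ with FWER at least its average. Then (12) and (13) prove Theorem 3. ∎

## Appendix D. Proofs of Theorem 1 and Corollary 4

### D.1 Upper bounds

Put $\rho=\min\{2,1+6\sqrt\lambda\}$. Since $\ell/c\to\lambda$, Theorem 2(c) gives $\widehat W\le(\rho+o_P(1))c$ uniformly over $c(P)\le c$. Also $t^{(m)}=\mu^{(m)}+O_P(1)$, uniformly over $P$ and the choice of $m$. The first step of the test in Theorem 2(b) therefore gives $\kappa^\circ\le\rho$.

From the definition of $G$,
$$G(w)\le\min\{2w,\ w+3\sqrt{w\ell}\}.$$
The first bound follows by letting $\delta\to1$, and it implies the second when $w\le2\ell$. When $w>2\ell$, take $\delta=\sqrt{2\ell/w}$ and use $\operatorname{artanh}\delta\ge\delta$. The test in Theorem 2(a) thus gives $\kappa\le4$ and
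$$\kappa\le\rho+3\sqrt{2\lambda}\le1+11\sqrt\lambda.$$
For $0<\lambda<\infty$, the choice $\delta=\tanh(2\lambda)$ gives
$$\kappa\le2(1+\delta)+(1-\delta)=3+\tanh(2\lambda)\le4-e^{-4\lambda}.$$
For $\lambda=0$ and $\lambda=\infty$, this last bound follows from the preceding ones.

### D.2 Lower bounds

Suppose $\lambda=0$. Take any $0<a<a'<1$ and define $R$ and $\vartheta$ as in appendix C. Then $R\le M$ by (1). Use the coins $\zeta_1,\dots,\zeta_R$ themselves as outcomes, completed with fillers.

Each $Q_r$ gives a law in $\mathcal P^\circ$ with $\mu^{(r)}=(a+o(1))c$. By the union bound in C.3, its critical value is at most $c$ for large $n$. Under $Q$ all hypotheses are true. By (11), a valid procedure has average power at most $\alpha+o(1)<\pi$. Letting $a\to1$ gives $\kappa^\circ\ge1$, and hence $\kappa\ge1$.

Suppose $\lambda>0$. Apply Theorem 3 with $\nu=2$, $q=256$ and $\tau=\min(\lambda,1)/45$. Every limit point of either price is then at least $1+\tau/4=1+\min(\lambda,1)/180$.

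Next take any $q\ge256$ with $32\log q\le\lambda$, and let $\tau$ increase to $1/\{\nu(1/4+31\varepsilon)\}$. Theorem 3 bounds the limit points of the price over $\mathcal Q_\nu$ below by
$$\frac4\nu\cdot\frac{1-2\varepsilon}{1+124\varepsilon}\ge\frac4\nu\Big(1-\frac{126}q\Big).$$
If $\lambda=\infty$, let $q\to\infty$. If $256\le e^{\lambda/32}<\infty$, take $q=\lfloor e^{\lambda/32}\rfloor$. If $e^{\lambda/32}<256$, the exponential lower bounds are negative and hold trivially. This proves part (c) of Theorem 1, and parts (a) and (b) follow. ∎

### D.3 Proof of Corollary 4

For (a), the critical value at the first step is at most $(2a+o_P(1))c$, uniformly over $c(P)\le c$. Choose $\kappa'\in(2a,4)$. The power against effects of at least $\kappa'c$ tends to one uniformly. Theorem 3 with $\nu=1$ then gives laws with $\mathrm{FWER}_{P'}\to1$.

For (b), rejecting when $|t^{(m)}|>\hat c$ controls the FWER on $\mathcal P$. Apply Theorem 3 with $\nu=1$ and a constant strictly between $\kappa'$ and 4. For the resulting $P$ and $m$,
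$$P(|t^{(m)}|>\hat c)\le\alpha+o(1),\qquad P(t^{(m)}\ge\kappa'c)\to1.$$
This proves the lower bound.

Finally, (2) with $\delta\to1$ and (6) give $EZ\le2E\widehat W+2$. The concentration bounds of appendix B then give $P(Z\le2\widehat W+3u+2)\ge1-\alpha$. Theorem 2(c) bounds this statistic by $(4+o_P(1))c$. ∎

## References

1. D. Agniel, K. P. Liao and T. Cai. Estimation and testing for multiple regulation of multivariate mixed outcomes. arXiv:1511.08074, 2015.
2. P. H. Westfall and S. S. Young. *Resampling-Based Multiple Testing*. Wiley, 1993.
3. J. P. Romano and M. Wolf. Exact and approximate stepdown methods for multiple hypothesis testing. *J. Amer. Statist. Assoc.* 100, 2005.
4. N. Meinshausen, M. H. Maathuis and P. Bühlmann. Asymptotic optimality of the Westfall–Young permutation procedure for multiple testing under dependence. *Ann. Statist.* 39, 2011.
5. G. Corradini, M. N. Wright, R. Foraita and L. Finos. Power improvements and exact shortcuts for closed permutation maxT testing with discrete data. arXiv:2611.09231, 2026.
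6. Y. Huang, H. Xu, V. Calian and J. C. Hsu. To permute or not to permute. *Bioinformatics* 22, 2006.
7. E. Chung and J. P. Romano. Multivariate and multiple permutation tests. *J. Econometrics* 193, 2016.
8. V. Chernozhukov, D. Chetverikov, K. Kato and Y. Koike. Improved central limit theorem and bootstrap approximations in high dimensions. *Ann. Statist.* 50, 2022.
9. H. Deng. Slightly conservative bootstrap for maxima of sums. arXiv preprint, 2020.
10. V. Koltchinskii. Rademacher penalties and structural risk minimization. *IEEE Trans. Inform. Theory* 47, 2001.
11. P. L. Bartlett, S. Boucheron and G. Lugosi. Model selection and error estimation. *Machine Learning* 48, 2002.
12. S. Arlot, G. Blanchard and E. Roquain. Some nonasymptotic results on resampling in high dimension, I and II. *Ann. Statist.* 38, 2010.
13. A. B. Kashlak. Improved Rademacher symmetrization through a Wasserstein based measure of asymmetry. arXiv preprint, 2016.
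14. M. Gastpar, I. Nachum, J. Shafer and T. Weinberger. Fantastic generalization measures are nowhere to be found. *ICLR*, 2024.
15. S. Chatterjee. A simple invariance theorem. arXiv preprint, 2005.
16. F. Bach. Self-concordant analysis for logistic regression. *Electron. J. Statist.* 4, 2010.
17. C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press, 1989.
18. P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1990.
19. M. L. Fredman and J. Komlós. On the size of separating systems and families of perfect hash functions. *SIAM J. Algebraic Discrete Methods* 5, 1984.
20. Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.
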